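# Regret vs. Communication Pattern: Exact Constants for Distributed Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $M$ players who face the same stochastic bandit and receive each other's observations at times they do not control. For Bernoulli rewards and all-to-all exchanges of known density $\alpha$, Liu, Chen and Zhang showed that the optimal regret is $M/(1+(M-1)\alpha)$ times the centralized one. We determine the optimal factor for every communication pattern, including directed, asynchronous and arbitrarily delayed ones. It is the value of a covering program, and an index policy with an explicit finite-time bound attains it for general rewards in $[0,1]$. In the original setting, this policy improves the leading term of DKLUCB between exchanges whenever $\alpha<1$. We also find the cost of not knowing the pattern. It is a factor of exactly $M/(2\sqrt M-1)$ for all-to-all exchanges, and $M/4+O(\sqrt M)$ in general.

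## 1 Introduction

There are $M\ge2$ players and $K\ge 2$ arms. Arm $a$ has an unknown law $\nu_a\in\mathcal P$ with mean $\mu_a$. The family $\mathcal P$ consists either of the Bernoulli laws or of all laws on $[0,1]$, in both cases with mean in $(0,1)$. In every round, each player pulls one arm and receives an independent reward from it. Players may use a shared random seed.

Communication follows a *pattern* $\tau$. When player $p$ acts in round $t$, it knows the arms and rewards of player $q$ up to round $\tau_{qp}(t)\in\{0,\dots,t-1\}$. We require that $\tau_{pp}(t)=t-1$ and that players pass on what they know:
$$1\le s\le\tau_{qp}(t)\quad\Longrightarrow\quad \tau_{rq}(s)\le\tau_{rp}(t)\ \text{ for every player } r. \tag{1.1}$$
Taking $q=p$ shows that each $\tau_{rp}$ is nondecreasing.

Let $\mu^*=\max_a\mu_a$ and $\Delta_a=\mu^*-\mu_a$. Write $n_{p,T}(a)$ for the number of pulls of $a$ by player $p$ in the first $T$ rounds, and $N_T(a)=\sum_pn_{p,T}(a)$. The *regret* is $\mathscr R_T=\sum_a\Delta_a\mathbb E[N_T(a)]$. A policy is *consistent* if $\mathscr R_T=o(T^\epsilon)$ for every $\epsilon>0$ and every instance. For a suboptimal arm $a$, put
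$$D_a=\inf\{\mathrm{KL}(\nu_a\|\nu'):\nu'\in\mathcal P\text{ has mean}>\mu^*\},\qquad \rho(\tau)=\limsup_{T\to\infty}\frac{D_a\,\mathbb E[N_T(a)]}{\ln T}.$$
With full communication, the best value of $\rho$ for a consistent policy is $1$. We ask for its best value under every pattern, both when the pattern is known and when it is not.

### 1.1 Related Work

The single-player lower bound is due to [12, 3], and policies matching it for bounded rewards are studied in [10, 4, 7, 1].

The closest work is that of Liu, Chen and Zhang [14]. Their players pool all data after each round of an infinite *communication set* $\mathcal C=\{C_1<C_2<\cdots\}$. This is the pattern $\tau_{qp}(t)=\ell(t-1)$ for $q\ne p$, where $\ell(t)$ is the largest element of $\mathcal C\cup\{0\}$ not exceeding $t$. Define
$$\alpha(\mathcal C)=\liminf_{k\to\infty}\frac{\ln C_k}{\ln C_{k+1}},\qquad c(\alpha)=\frac{M}{1+(M-1)\alpha}.$$
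They prove $\rho\ge c(\alpha(\mathcal C))$. Their main result, Theorem 9, is that the policy DKLUCB attains this value for Bernoulli rewards when it is given the *density* $\alpha(\mathcal C)$.

Later papers attain the centralized constant under favorable communication. Newton, Ganesh and Reeve [18], building on [5], do so for Bernoulli rewards with gossip at polynomially spaced times. Wang et al. [19] need only finitely many messages in expectation, but their players choose when to send them. Networks, delays and link failures are treated in [17, 15, 2, 16], and limits on the number of exchanges in [11], without matching leading constants. We know of no earlier exact constant for general patterns, or for the cost of an unknown pattern.

Two ideas below come from [14]: exploring ahead of an exchange, and bounding exploration from below by looking at the most frequently pulled arm. Our statistic uses the dual formula of Honda and Takemura [10], with a logarithmic penalty as in [1] that is justified by the universal portfolio bound of [6].

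## 2 Quota Policies

Our policy divides the statistical evidence against an arm among the players. Let $X_1,X_2,\dots$ be the rewards that player $p$ itself draws from arm $a$. For $m\in(0,1)$, put
$$Z_{p,a,k}(m)=\max_{0\le\lambda\le1}\sum_{i=1}^k\ln\Big(1-\lambda+\lambda\frac{1-X_i}{1-m}\Big),\qquad Z_{p,a,0}(m)=0.$$

**Definition 1 (Evidence).** The evidence that $p$ has produced by round $t$ against the hypothesis $\mu_a\ge m$ is
$$V_{p,t}(a,m)=\max_{0\le k\le n_{p,t}(a)}\big\{Z_{p,a,k}(m)-3\ln(k+1)\big\}.$$

Evidence is nonnegative and nondecreasing in $t$.

**Definition 2 (Plan).** A plan $x$ consists of nondecreasing functions $x_p:\{0,1,\dots\}\to[0,\infty)$, one for each player, with $x_p(0)=0$. We write $|x|(t)=\sum_px_p(t)$.

Throughout, $L(t)=1+\ln t$, and the logarithm of the round number $0$ is read as $0$. The following policy takes a plan $y$ as its exploration quota.

**QUCB with quota $y$.** Let $F(t)=M+\ln t+2\ln L(t)$. In round $t$, player $p$ calls $m\in(0,1)$ *plausible* for arm $a$ if
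$$V_{p,t-1}(a,m)\le y_p(t)\qquad\text{or}\qquad\sum_{q}V_{q,\tau_{qp}(t)}(a,m)\le F(t).$$
The index of an arm is the supremum of its plausible values, or $0$ if there are none. The player pulls an arm of largest index, breaking ties in a fixed order.

The first test makes a player contribute its share. The second protects it when the other shares have not arrived. A player needs only $M$, its own quota, and the reward sequences it has received.

## 3 Distributed Bandits: What the Density Misses

The times of the exchanges do not by themselves determine the regret.

**Example 1.** Let $M=100$ and $C_k=2^{2^k}$, so that the density is $1/2$. After each round $C_k$, either **(A)** everyone talks to everyone, **(B)** each player talks to its two neighbors on a cycle, or **(C)** a single speaker broadcasts to everyone.

The optimal factor is $200/101$ in case A and about $33.3$ in case B. In case C it is at most $2$ if the speakers are announced in advance, because each speaker can do all the exploration needed until the next broadcast. If the speakers are not announced, every consistent policy has factor at least $50$ for some sequence of speakers.

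Thus it matters who reaches whom, and whether the players know this beforehand. Section 4 bounds the regret of QUCB for any quota and any pattern. Section 5 chooses the quota optimally, first for known patterns and then for unknown ones. The numbers in Example 1 follow from Corollary 9 and Appendix H. Complete proofs of all results are in the appendices.

## 4 The Finite-Time Bound

For a quota $y$ and a pattern $\tau$, define the *workload* of player $p$ by
$$w_p(T)=\max_{1\le t\le T}\ \max\Big\{y_p(t),\ \ln t-\sum_{q\ne p}y_q\big(\lceil\tau_{qp}(t)/2\rceil\big)\Big\}.$$
This is deterministic and does not depend on the arms.

**Theorem 3.** *Let $B\ge1$ and suppose $|y|(t)\le BL(t)$ for all $t\ge1$. Under every pattern, for every player $p$, suboptimal arm $a$ and $T\ge1$, QUCB satisfies*
$$D_a\,\mathbb E[n_{p,T}(a)]\le w_p(T)+5\ln L(T)+M+25B\ln Q,\qquad Q=\frac{96K(B+M+6)}{\Delta_a^2(1-\mu^*)}.$$

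Since $w_p(T)\le BL(T)$, the policy is consistent even when its quota was designed for the wrong pattern. To prove the theorem we must show that players deliver their quotas. Fix $a$ and abbreviate $V_q(t)=V_{q,t}(a,\mu^*)$.

**Lemma 4.** *In the setting of Theorem 3, there is a random integer $\Theta\ge1$ with $\mathbb E[L(\Theta)]\le13\ln Q-1$ such that, almost surely, for all $q$ and $t\ge1$,*
$$V_q(t)\ge y_q(\lceil t/2\rceil)-y_q(\Theta)-\frac1M,\qquad \sum_rV_r(\tau_{rq}(t))\ge\ln t-L(\Theta).$$

*Proof sketch of Lemma 4.* Between rounds $t/2$ and $t$, player $q$ pulls an arm that it has already sampled at least $t/(4K)$ times. That arm's index is below $\mu^*+t^{-1/3}$ with high probability, so both tests reject this value for $a$. Passing from this value to $\mu^*$ loses only a constant. ∎

*Proof sketch of Theorem 3.* After an initial period of expected length at most $2$, the value $\mu^*$ is plausible for every arm that is pulled. Lemma 4 then bounds the evidence of $p$ by its workload plus a remainder. Wald's identity converts expected evidence into expected pulls. ∎

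## 5 Optimal Plans

By round $t$, every player needs about $\ln t$ units of evidence against each suboptimal arm. This gives a covering program.

**Definition 5.** A plan $x$ is *feasible* for $\tau$ if, for every $p$,
$$\sum_qx_q(\tau_{qp}(t))\ge(1-o(1))\ln t. \tag{5.1}$$
Its *cost* is $\limsup_t|x|(t)/\ln t$. We denote the infimum of the costs of feasible plans by $\Gamma(\tau)$.

Clearly $1\le\Gamma(\tau)\le M$. We begin with the lower bound.

**Theorem 6.** *For every consistent policy and suboptimal arm $a$, the plan $x_p(t)=D_a\mathbb E[n_{p,t}(a)]$ is feasible. Consequently*
$$\rho(\tau)\ge\Gamma(\tau)\qquad\text{and}\qquad\limsup_{T\to\infty}\frac{\mathscr R_T}{\ln T}\ge\Gamma(\tau)\sum_{a:\Delta_a>0}\frac{\Delta_a}{D_a}.$$

*Proof sketch.* Change the law of arm $a$ and compare the two distributions of one player's data. By (1.1), only the pulls contained in those data contribute to the divergence. ∎

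### 5.1 Informed Policies for Known Patterns

Our main theorem is the converse, and it holds player by player.

**Theorem 7.** *Let $\tau$ be any pattern.*

*(a) If $x$ is feasible and has finite cost, then QUCB with $y_p(t)=x_p(2t)$ satisfies, on every instance and for every $p$ and suboptimal $a$,*
$$D_a\,\mathbb E[n_{p,T}(a)]\le x_p(2T)+o(\ln T).$$

*(b) Some feasible plan has cost exactly $\Gamma(\tau)$. With this plan,*
$$\mathbb E[N_T(a)]\le\Gamma(\tau)\frac{\ln T}{D_a}+o(\ln T),$$
*so both inequalities of Theorem 6 are equalities on every instance.*

*Proof sketch.* Feasibility bounds the workload in Theorem 3, which gives (a). For (b), we move slowly through a sequence of nearly optimal plans. ∎

For communication sets, a suitable quota sharpens the bound of [14].

**Corollary 8.** *Let $\mathcal C$ have density $\alpha$, and put $c=c(\alpha)$ and $\theta_T=\ln\ell(2T)/\ln T$. QUCB with $y_p(t)=(c/M)\ln\ell(2t)$ satisfies*
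$$D_a\,\mathbb E[N_T(a)]\le\max\{c\,\theta_T,\ M-(M-1)c\,\theta_T\}\ln T+o(\ln T).$$
*If $\ln C_k\ge\alpha\ln C_{k+1}-O(1)$, the remainder is at most $5M\ln\ln T+O(1)$.*

The limit points of $\theta_T$ fill $[\alpha,1]$. On this interval the coefficient is at most $c$. For $\alpha<1$ it is strictly smaller in the interior, and it equals the centralized value $1$ at $\theta_T=1/c$. For DKLUCB, the ratio $D_a\mathbb E[N_T(a)]/\ln T$ converges to $c$ [14, Theorem 9 and Lemma 10].

Next, place the players on a connected graph $G$ with distance $d$, and let data travel one edge at each exchange. For $C_k<t\le C_{k+1}$ and $q\ne p$ this means $\tau_{qp}(t)=C_{k+1-d(q,p)}$, where $C_i=0$ for $i\le0$.

**Corollary 9.** *For this pattern, with $\alpha=\alpha(\mathcal C)$ and $0^0=1$,*
$$\Gamma(\tau)\le\min\Big\{\sum_qz_q:\ z\ge0,\ \ \sum_q\alpha^{d(q,p)}z_q\ge1\text{ for all }p\Big\}.$$
*Equality holds if $\ln C_k/\ln C_{k+1}$ converges. If $G$ is vertex-transitive, the minimum is $M/\sum_q\alpha^{d(q,p)}$.*

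The complete graph gives $c(\alpha)$, and the $n$-dimensional hypercube gives $(2/(1+\alpha))^n$. Programs of this form occur in exponential domination [9], and the vertex-transitive formula is the magnitude of a homogeneous metric space [13].

### 5.2 Blind Policies for Unknown Patterns

No finite part of $\mathcal C$ says anything about its density, so the parameter of DKLUCB cannot simply be estimated. We call a policy *blind* on a class of patterns if it is consistent under each of them and its choices up to round $t$ depend on $\tau$ only through the values $\tau_{qp}(s)$ with $s\le t$. QUCB with a fixed quota of logarithmic growth is blind. The next two theorems hold for each instance and suboptimal arm.

**Theorem 10.** *Consider the class of all communication sets, and let $\psi_b(\alpha)=\max\{b,\ M-(M-1)\alpha b\}$.*

*(a) For $b\in[1,M]$, QUCB with $y_p(t)=(b/M)\ln t$ has $\rho(\mathcal C)\le\psi_b(\alpha(\mathcal C))$ for every $\mathcal C$.*

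*(b) For every blind policy there is $b\in[1,M]$ such that $\sup_{\mathcal C:\,\alpha(\mathcal C)=\alpha}\rho(\mathcal C)\ge\psi_b(\alpha)$ for all $\alpha\in[0,1]$.*

*(c) Consequently,*
$$\min_{\text{blind policies}}\ \sup_{\mathcal C}\frac{\rho(\mathcal C)}{c(\alpha(\mathcal C))}=\frac{M}{2\sqrt M-1}.$$

For $\alpha>0$, the equality $\psi_b(\alpha)=c(\alpha)$ forces $b=c(\alpha)$. Hence no blind policy is optimal on all sets of two different positive densities.

*Proof sketch.* Part (a) is a workload calculation. For (b), we follow a schedule on which the policy explores little, interrupt it with a long silence, and repeat. Part (c) is an optimization over $b$. ∎

The cost is much larger when players also do not know who will be heard.

**Theorem 11.** *On the class of all patterns,*
$$\frac M4\le\inf_{\text{blind policies}}\ \sup_\tau\frac{\rho(\tau)}{\Gamma(\tau)}\le\frac M4+2\sqrt M.$$
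*QUCB with the zero quota satisfies the upper bound.*

*Proof sketch.* For the lower bound, use case C of Example 1 and let the player who has explored least be the speaker. For the upper bound, a feasible plan of cost $\Gamma$ shows that by round $t$ each player has heard from rounds near $t^{1/\Gamma}$ or later. For most players, little of the evidence known in those rounds is their own. The total factor is therefore at most about $M(1-1/\Gamma)$, which is at most $M\Gamma/4$. ∎

## 6 Discussion

**Finite-time constants.** Liu, Chen and Zhang ask for a finite-time analysis in which the pigeonhole arguments do not inflate the constants. In Theorem 3, the number of arms enters only through a logarithm, and the remainder does not depend on the pattern. We have not optimized the numerical constants.

**Evidence in place of counts.** DKLUCB predicts the other players' pull counts, which relies on the players having symmetric roles. Quotas of evidence add across players and do not depend on the instance, so one plan serves all arms under any pattern.

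**What remains open.** Theorem 11 leaves an additive gap of $2\sqrt M$. Our patterns do not depend on the rewards, so the lower bounds do not cover players who decide from their data when to communicate.

## Appendix A Preliminaries

Give each pair $(p,a)$ an independent *tape* of i.i.d. rewards with law $\nu_a$. The $k$th pull of $a$ by $p$ reads the $k$th entry. This does not change the law of the process, and it defines $Z_{p,a,k}$ for all $k$.

We use the following formula from [10], which is proved again in [7]. For every law $\nu$ on $[0,1]$ and $m\in(0,1)$,
$$\inf\{\mathrm{KL}(\nu\|\nu'):\nu'\text{ on }[0,1]\text{ has mean}>m\}=\max_{0\le\lambda\le1}\mathbb E_\nu\ln\Big(1-\lambda+\lambda\frac{1-X}{1-m}\Big). \tag{A.1}$$
For $\nu=\nu_a$ and $m=\mu^*$, this equals $D_a$ for both choices of $\mathcal P$. Indeed, the point mass at $1$ gives infinite divergence. Also, replacing $X$ by a Bernoulli($X$) variable preserves means and Bernoulli laws, and cannot increase divergence.

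**Lemma 12.** *Fix a tape with mean $\mu$, and let $\bar X_k$ be the average of its first $k$ entries. For $0<m\le m'<1$:*

1. $Z_k(m)\le Z_k(m')\le Z_k(m)+k\ln\frac{1-m}{1-m'}$.
2. $Z_{k+1}(m)\le Z_k(m)+\ln\frac1{1-m}$.
3. $Z_k(m)\ge2k(m-\bar X_k)_+^2$.
4. $\mathbb E[e^{Z_k(\mu)}]\le k+1$.

*Proof.* Each factor $1-\lambda+\lambda(1-X_i)/(1-m)$ is at most $1/(1-m)$. Changing $m$ to $m'$ multiplies it by a number between $1$ and $(1-m)/(1-m')$. This proves parts 1 and 2. Part 3 follows from (A.1) for the empirical law and Pinsker's inequality. The same argument gives $D_a\ge2\Delta_a^2$.

For part 4, the variables $Y_i=(1-X_i)/(1-\mu)$ are independent and nonnegative with mean $1$. Let $e_j$ be their $j$th elementary symmetric polynomial. Since $\binom kj\lambda^j(1-\lambda)^{k-j}\le1$,
$$\prod_{i\le k}(1-\lambda+\lambda Y_i)=\sum_{j=0}^k\lambda^j(1-\lambda)^{k-j}e_j\le\sum_{j=0}^k e_j\Big/\binom kj .$$
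The right side does not depend on $\lambda$ and has mean $k+1$. ∎

By part 1, evidence is continuous and nondecreasing in $m$. So $m\in(0,1)$ is plausible for an arm exactly when it is at most that arm's index. Hence, for a given player and round,
$$\text{a value plausible for some arm is plausible for the arm pulled.} \tag{A.2}$$

**Lemma 13.** *For a suboptimal arm $a$,*
$$D_a\,\mathbb E[n_{p,T}(a)]\le\mathbb E[V_p(T)]+3\ln\big(1+\mathbb E[n_{p,T}(a)]\big).$$

*Proof.* Write $n=n_{p,T}(a)\le T$. Let $\lambda$ attain the maximum in (A.1) for $(\nu_a,\mu^*)$, and let $\xi_i$ be the corresponding logarithm at the $i$th entry of tape $(p,a)$. It is bounded above and has mean $D_a$, so it is integrable.

The event $\{n\ge i\}$ depends only on the first $i-1$ entries and the other tapes, so it is independent of $\xi_i$. Thus $D_a\mathbb E[n]=\mathbb E\sum_{i\le n}\xi_i$. Finally,
$$\sum_{i\le n}\xi_i\le Z_{p,a,n}(\mu^*)\le V_p(T)+3\ln(n+1),$$
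and Jensen's inequality finishes the proof. ∎

## Appendix B Proof of Theorem 3

**Step 1: The optimal arm stays plausible.** Fix an optimal arm $a^*$ and let
$$R=\sum_q\sup_{k\ge0}\{Z_{q,a^*,k}(\mu^*)-3\ln(k+1)\}.$$
By independence and Lemma 12(4), $\mathbb E[e^R]\le(\sum_{k\ge0}(k+1)^{-2})^M\le e^M$. Since $F$ increases, the rounds with $F(t)<R$ are $1,\dots,J$ for some $J\ge0$. Markov's inequality gives
$$\mathbb E[J]\le\sum_{t\ge1}e^{M-F(t)}=\sum_{t\ge1}\frac1{tL(t)^2}\le2.$$
After round $J$, every player finds $\mu^*$ plausible for $a^*$.

**Step 2: Bound the evidence.** Put $\gamma=\ln\frac1{1-\mu^*}\le\ln Q$. By Lemma 12(2), one pull raises $V_p$ by at most $\gamma$. Let $t_p$ be the last round up to $T$ in which $p$ pulls $a$, or $1$ if there is none. Then
$$V_p(T)\le\gamma(1+J)+\max\Big\{y_p(t_p),\ F(t_p)-\sum_{q\ne p}V_q(\tau_{qp}(t_p))\Big\}. \tag{B.1}$$
Indeed, if $p$ does not pull $a$ in rounds $J+1,\dots,T$, then $V_p(T)\le\gamma J$. Otherwise (A.2) makes $\mu^*$ plausible for $a$ in round $t_p$, so $V_p(t_p-1)$ is at most the maximum in (B.1).

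Apply the first bound of Lemma 4, which is trivially true at time $0$ as well, to each $q\neq p$. This gives
$$V_p(T)\le w_p(T)+2\ln L(T)+M+\gamma(1+J)+1+BL(\Theta).$$
Therefore $\mathbb E[V_p(T)]\le w_p(T)+2\ln L(T)+M+16B\ln Q$.

**Step 3: Convert to pulls.** Let $u=D_a\mathbb E[n_{p,T}(a)]$. Since $1+1/D_a\le Q$, we have $1+\mathbb E[n_{p,T}(a)]\le Q(1+u)$. Lemma 13 yields
$$u\le z+3\ln(1+u),\qquad z=w_p(T)+2\ln L(T)+M+19B\ln Q.$$
As $3\ln(1+u)\le u/2+3$, we get $u\le2z+6$. Using $w_p(T)\le BL(T)$,
$$1+u\le(2B+2M+11+38B\ln Q)L(T)\le Q^2L(T).$$
Hence $u\le z+3\ln L(T)+6\ln Q$, which proves the theorem. ∎

## Appendix C Proof of Lemma 4

**Step 1: Choose the scales.** Fix an integer $t>Q^{12}$ and put
$$H=(B+M+6)L(t),\qquad\epsilon=t^{-1/3},\qquad k=\lceil t^{1/6}\rceil,\qquad m=\mu^*+\epsilon.$$
Since $F(t)\le(M+3)L(t)$ and $\ln(t+1)\le L(t)$,
$$H-3\ln(t+1)\ge\max\{y_q(t),F(t)\}\quad\text{for all }q. \tag{C.1}$$
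From $L(t)\le12t^{1/12}$ we obtain
$$t^{1/6}\ge \frac{QL(t)}{12}=\frac{8KH}{\Delta_a^2(1-\mu^*)}.$$
It follows that $t\ge4K$, that $\epsilon\le(1-\mu^*)/2$, and that
$$\frac{t\epsilon^2}{8K}>H,\qquad\frac{k\Delta_a^2}2\ge H,\qquad k\ln\frac{1-\mu^*}{1-m}\le\frac{4t^{-1/6}}{1-\mu^*}\le\frac1M. \tag{C.2}$$

**Step 2: Define $\Theta$.** Let $\mathcal G_t$ be the event that both of the following hold.

- On every tape $(r,b)$ and for every integer $n\in[t/(4K),t]$, the first $n$ entries have average at most $\mu_b+\epsilon/2$.
- On every tape $(r,a)$, the first $k$ entries have average at most $\mu_a+\Delta_a/2$.

By Hoeffding's inequality, (C.2) and $H\ge M+7\ln t$,
$$\Pr(\mathcal G_t^c)\le2MKt\,e^{-H}\le t^{-5}.$$
Let $\Theta$ be the largest $t>Q^{12}$ for which $\mathcal G_t$ fails, or $\lfloor Q^{12}\rfloor$ if there is none. It is almost surely finite. Since $\ln Q\ge3$,
$$\mathbb E[L(\Theta)]\le1+12\ln Q+\sum_{t>Q^{12}}L(t)t^{-5}\le13\ln Q-1.$$
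Both claims of the lemma are trivial for $t\le\Theta$, because evidence is nonnegative. Assume from now on that $t>\Theta$, so that $\mathcal G_t$ holds.

**Step 3: Find a round in which $m$ is rejected.** In rounds $\lceil t/2\rceil,\dots,t$, player $q$ pulls some arm $b$ at least $t/(2K)$ times. Let $s$ be the last of these rounds in which it does so. Before round $s$ it has $n\ge t/(2K)-1\ge t/(4K)$ samples of $b$ of its own. Lemma 12(3), (C.1) and (C.2) give
$$V_{q,s-1}(b,m)\ge n\epsilon^2/2-3\ln(t+1)>\max\{y_q(s),F(s)\}.$$
So $m$ is not plausible for $b$. By (A.2) it is not plausible for $a$ either, which means that
$$V_{q,s-1}(a,m)>y_q(s),\qquad\sum_rV_{r,\tau_{rq}(s)}(a,m)>F(s). \tag{C.3}$$

**Step 4: Pass from $m$ to $\mu^*$.** Consider any player $r$ and round $u$. If $n_{r,u}(a)\le k$, then Lemma 12(1) and (C.2) give $V_r(u)\ge V_{r,u}(a,m)-1/M$. Otherwise Lemma 12(3) gives
$$V_r(u)\ge k\Delta_a^2/2-3\ln(k+1)\ge\max\{y_q(s),F(s)\}.$$
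Applying these two cases to the terms of (C.3), we get
$$V_q(s-1)\ge y_q(s)-1/M,\qquad\sum_rV_r(\tau_{rq}(s))\ge F(s)-1\ge\ln t-1.$$
Since $\lceil t/2\rceil\le s\le t$, both claims follow by monotonicity. ∎

## Appendix D Proof of Theorem 6

We apply the standard change of measure (see [8]) to the data of one player. Replace $\nu_a$ by some $\nu'\in\mathcal P$ with mean above $\mu^*$ and $\mathrm{KL}(\nu_a\|\nu')<\infty$. Write $\Pr'$ for probability in the new instance.

Fix $p$ and $t\ge2$. List the seed, and then the arms and rewards of all pairs $(q,s)$ with $1\le s\le\tau_{qp}(t)$, in increasing order of $s$. By (1.1), each arm in this list is a function of earlier entries. By the chain rule, the divergence between the two laws of the list is
$$\mathrm{KL}(\nu_a\|\nu')\sum_q\mathbb E[n_{q,\tau_{qp}(t)}(a)].$$

The list determines the event $\mathcal E=\{n_{p,t-1}(a)\le(t-1)/2\}$. Consistency and Markov's inequality give $\Pr(\mathcal E)\to1$ and $\Pr'(\mathcal E)\le t^{-1+o(1)}$. By data processing, the divergence is at least
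$$\Pr(\mathcal E)\ln\frac1{\Pr'(\mathcal E)}-\ln2\ge(1-o(1))\ln t.$$
Divide by $\ln t$, take the lower limit, and then take the infimum over $\nu'$. This proves (5.1).

Feasibility is preserved by convex combinations. Averaging the plans of the suboptimal arms with weights proportional to $\Delta_a/D_a$ gives the bound on $\mathscr R_T$. ∎

## Appendix E Proof of Theorem 7

**Part (a).** Finite cost implies $|y|\le BL$ for some $B\ge1$. We have $y_q(\lceil s/2\rceil)\ge x_q(s)$ for all $s$. By (5.1), uniformly over $t\le T$,
$$\ln t-\sum_{q\ne p}y_q(\lceil\tau_{qp}(t)/2\rceil)\le x_p(t-1)+o(\ln T).$$
Hence $w_p(T)\le x_p(2T)+o(\ln T)$, and Theorem 3 applies.

**Part (b).** Write $\Gamma=\Gamma(\tau)$ and take feasible plans $u^n$ of cost at most $\Gamma+1/n$. Truncate $u_p^n(t)$ at $(M+2)L(t)$. This preserves monotonicity and changes only finitely many values.

Move from $u^n$ to $u^{n+1}$ in $n$ equal convex steps, and list the resulting plans as $v^1,v^2,\dots$. They are feasible and their costs tend to $\Gamma$. Moreover, $|v^j_p(t)-v^{j-1}_p(t)|\le\eta_jL(t)$ for all $p$ and $t$, where $\eta_j\to0$.

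Choose integers $0=T_1<T_2<\cdots$ with $L(T_j)\ge jL(T_{j-1})$ for $j\ge3$. Take them so large that, for all $j\ge2$, $t>T_j$ and $p$,
$$\sum_qv_q^j(\tau_{qp}(t))\ge(1-1/j)\ln t,\qquad|v^j|(t)\le(\operatorname{cost}(v^j)+1/j)\ln t.$$
Let $x$ be the plan with the same increments as $v^j$ on $(T_j,T_{j+1}]$, for every $j$.

Fix $j\ge3$ and $t\in(T_j,T_{j+1}]$. We compare $x_p(s)$ with $v^j_p(s)$ for $s\le t$.

- For $s\le T_{j-1}$, each of $x_p(s)$, $v_p^{j-1}(s)$ and $v_p^j(s)$ lies in $[0,\,2(M+2)L(T_{j-1})]$.
- On $[T_{j-1},T_j]$, the difference $x_p-v_p^{j-1}$ is constant.
- On $[T_j,t]$, the difference $x_p-v_p^j$ is constant.

Therefore
$$\max_{s\le t}|x_p(s)-v_p^j(s)|\le\Big(\frac{2(M+2)}j+\eta_j\Big)L(t)=o(\ln t).$$
So $x$ is feasible and has cost $\Gamma$. Summing part (a) over the players completes the proof. ∎

## Appendix F Proofs of Corollaries 8 and 9

**Corollary 8.** Let
$$\eta(T)=\max_{1\le t\le T}\big(\alpha\ln t-\ln\ell(t-1)\big)_+ .$$
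The definition of density gives $\eta(T)=o(\ln T)$, and the additional hypothesis gives $\eta(T)=O(1)$. For the stated quota,
$$Mw_p(T)\le\max\Big\{c\ln\ell(2T),\ \max_{t\le T}\big[M\ln t-(M-1)c\ln\ell(t-1)\big]\Big\}.$$
If $t\le\ell(2T)$, the identity $M-(M-1)c\alpha=c$ bounds the bracket by $c\ln\ell(2T)+M^2\eta(T)$. If $t>\ell(2T)$, then $\ell(t-1)=\ell(2T)$, and the bracket is at most $M\ln T-(M-1)c\ln\ell(2T)$. Now sum Theorem 3 over the players. ∎

**Corollary 9.** Condition (1.1) follows from the triangle inequality. We have $\liminf_t\ln\tau_{qp}(t)/\ln t\ge\alpha^{d(q,p)}$. So if $z$ satisfies the constraints, then $x_q(t)=z_q\ln t$ is feasible. This proves the upper bound.

Suppose the ratios converge, and let $x$ be feasible with finite cost. The numbers $z_q^k=x_q(C_k)/\ln C_k$, for $k\ge2$, are bounded. Condition (5.1) at $t=C_k$ and the definition of cost give
$$\sum_q\alpha^{d(q,p)}z_q^{k-d(q,p)}\ge1-o(1),\qquad\sum_qz^k_q\le\operatorname{cost}(x)+o(1).$$
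A bounded shift of the index changes Cesàro averages by $o(1)$. Hence any limit point $z$ of the Cesàro averages of $(z^k)$ satisfies the constraints and has $\sum_qz_q\le\operatorname{cost}(x)$. This proves equality.

If $G$ is vertex-transitive, then $S=\sum_q\alpha^{d(q,p)}$ does not depend on $p$. Summing the constraints gives $\sum_qz_q\ge M/S$, and $z_q=1/S$ attains this value. ∎

## Appendix G Proof of Theorem 10

**Part (a).** With $\eta$ as in Appendix F, for $t\le T$ we have $\ln\lceil\ell(t-1)/2\rceil\ge\alpha\ln t-\eta(T)-\ln2$. Hence
$$Mw_p(T)\le\psi_b(\alpha)\ln T+M^2(\eta(T)+\ln2),$$
and Theorem 3 applies.

**Part (b).** Write $X(t)=D_a\mathbb E[N_t(a)]$ and $r(\alpha)=\sup_{\alpha(\mathcal C)=\alpha}\rho(\mathcal C)$. Apply Theorem 6 at $t=C_{k+1}$ and sum (5.1) over the players. For every $\mathcal C$ this gives
$$X(C_{k+1})+(M-1)X(C_k)\ge(M-o(1))\ln C_{k+1}. \tag{G.1}$$
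Passing to a subsequence that realizes the density gives $r(\alpha)\ge c(\alpha)$, as in [14]. We claim that whenever $r(\beta)<\infty$,
$$r(\alpha)\ge M-(M-1)\alpha\,r(\beta)\qquad\text{for all }\alpha\in[0,1]. \tag{G.2}$$

For $\alpha=0$, this is $r(0)\ge c(0)=M$. For $\beta\le\alpha$, it follows from $r(\beta)\ge c(\beta)\ge c(\alpha)$ and $r(\alpha)\ge c(\alpha)=M-(M-1)\alpha c(\alpha)$.

For $0<\alpha<\beta$, we build a set in stages, starting from $\{2\}$. At stage $j$, extend the current finite set by iterating $u\mapsto\lceil u^{1/\beta}\rceil+1$ from its last element. The extension has density $\beta$. It therefore contains a new element $u_j$ at which
$$X(u_j)\le(r(\beta)+1/j)\ln u_j. \tag{G.3}$$
Delete all elements after $u_j$, append $\lceil u_j^{1/\alpha}\rceil$, and go to the next stage.

In the resulting infinite set, the ratios $\ln C_k/\ln C_{k+1}$ tend to $\alpha$ along the appended elements and to $\beta$ along the others. Its density is therefore $\alpha$. Since the policy is blind, (G.3) still holds for this set. Applying (G.1) with $C_k=u_j$ proves (G.2).

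Take $b=\min\{M,\inf_\beta r(\beta)\}\in[1,M]$, so that $r(\alpha)\ge b$ for all $\alpha$. If $b=M$, then $\psi_b\equiv M$ and we are done. Otherwise (G.2) gives $r(\alpha)\ge M-(M-1)\alpha b$.

**Part (c).** By (a) and (b), the value is $\min_{b\in[1,M]}\max_\alpha\psi_b(\alpha)/c(\alpha)$. Substitute $v=1+(M-1)\alpha\in[1,M]$. The inner maximum becomes
$$\max_v\ \max\Big\{\frac{bv}M,\ \frac{(M+b-bv)v}M\Big\}=\max\Big\{b,\ \frac{(M+b)^2}{4Mb}\Big\},$$
since the quadratic peaks at $v=(M+b)/(2b)\in[1,M]$. On $[1,M]$, the first term on the right increases in $b$ and the second decreases. They are equal at $b=M/(2\sqrt M-1)\in[1,M]$. ∎

## Appendix H Proof of Theorem 11

**Step 1: The lower bound.** Let $t_j=2^{2^j}$ for $j\ge1$. After round $t_j$, a speaker $q_j$ sends everything it knows to all players. There is no other communication.

For any sequence of speakers, consider the plan
$$x_q(t)=\sum_{j:\ q_j=q,\ t_j\le t}\ln t_j.$$
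It satisfies $|x|(t)\le2\ln t$. For $t_j<t\le t_{j+1}$, the left side of (5.1) equals $\sum_{i\le j}\ln t_i=\ln t_{j+1}-\ln4$. Hence $\Gamma(\tau)\le2$.

Given a blind policy, choose $q_j$ to minimize $\mathbb E[n_{q,t_j}(a)]$ over $q$. This is well defined, because these expectations depend only on $q_1,\dots,q_{j-1}$. With $X(t)=D_a\mathbb E[N_t(a)]$, we then have $D_a\mathbb E[n_{q_i,t_i}(a)]\le X(t_i)/M$ for every $i$.

In round $t_j$, player $q_j$ knows only its own data and the earlier broadcasts. If $\rho(\tau)$ is finite, Theorem 6 gives
$$(1-o(1))\ln t_j\le\frac1M\sum_{i\le j}X(t_i)\le\frac{2\rho(\tau)+o(1)}M\ln t_j.$$
Thus $\rho(\tau)\ge M/2$, and $\rho(\tau)/\Gamma(\tau)\ge M/4$.

**Step 2: Weight the rounds by an optimal plan.** Now fix any $\tau$ and run QUCB with $y=0$, taking $B=1$. Let $x$ be a feasible plan of cost $\Gamma=\Gamma(\tau)$. It is used only in the analysis. For $T\ge2$, there is a deterministic $\eta=\eta(T)\ge0$ with $\eta=o(\ln T)$ such that, for all $p$ and $1\le t\le T$,
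$$\sum_qx_q(\tau_{qp}(t))\ge\ln t-\eta,\qquad|x|(t)\le\Gamma\ln t+\eta. \tag{H.1}$$

Give each pair $v=(q,s)$ with $1\le s\le T$ the weight $\omega(v)=x_q(s)-x_q(s-1)$. Let $W(v)=\sum_rV_r(\tau_{rq}(s))$ be the evidence known at $v$. Let $\sigma_p(v)=V_p(\tau_{pq}(s))/W(v)$ be the share produced by $p$, with $\sigma_p(v)=1/M$ if $W(v)=0$. Put $S_p=\sum_v\omega(v)\sigma_p(v)$. The shares at each pair sum to one, so
$$\sum_pS_p\le\Gamma\ln T+\eta. \tag{H.2}$$

**Step 3: Bound the evidence received from others.** Take $t_p$ as in (B.1), and set
$$U_p=\sum_{r\ne p}V_r(\tau_{rp}(t_p)),\qquad\delta=\frac{\ln T}{\sqrt M},\qquad h_p=\frac{\ln t_p-2\eta-\delta}\Gamma\le\ln T.$$
We claim that
$$U_p\ge h_p-\sqrt M\,S_p-L(\Theta). \tag{H.3}$$

This is trivial if $h_p<0$, so assume $h_p\ge0$. By (H.1), the pairs $(q,s)$ with $s\le\tau_{qp}(t_p)$ have total weight at least $\ln t_p-\eta$. The pairs with $\ln s\le h_p$ have total weight at most $\Gamma h_p+\eta=\ln t_p-\eta-\delta$. So the pairs with $s\le\tau_{qp}(t_p)$ and $\ln s>h_p$ have total weight at least $\delta$.

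One such pair $v$ must satisfy $\sigma_p(v)\le S_p/\delta$. By (1.1) and the second bound of Lemma 4,
$$U_p\ge(1-\sigma_p(v))W(v)\ge(1-\sigma_p(v))h_p-L(\Theta).$$
Since $h_p/\delta\le\sqrt M$, this proves (H.3).

**Step 4: Sum over the players.** Insert (H.3) into (B.1) and use $\Gamma\ge1$ and $t_p\le T$. This gives
$$V_p(T)\le\Big(1-\frac1\Gamma\Big)\ln T+\delta+\sqrt M\,S_p+\big[2\eta+M+2\ln L(T)+L(\Theta)+\gamma(1+J)\big].$$
The bracket has expectation $o(\ln T)$. By Theorem 3, the logarithmic term in Lemma 13 is also $o(\ln T)$. Summing over $p$ and using (H.2), we obtain
$$\rho(\tau)\le M\Big(1-\frac1\Gamma\Big)+\sqrt M\,(1+\Gamma).$$
Divide by $\Gamma$. Since $\Gamma^{-1}(1-\Gamma^{-1})\le1/4$ and $(1+\Gamma)/\Gamma\le2$, we conclude that $\rho(\tau)/\Gamma(\tau)\le M/4+2\sqrt M$. ∎
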